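\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Eh}{\widehat{\mathbb E}}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\clip}{\mathrm{clip}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Pessimism from a Shifted Baseline without Convexity:\\ Fast Rates, Group Size, and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Off-policy policy gradient with a shifted baseline (AsymRE) is a simple way to make language model post-training pessimistic. Cao, Yuan and Xie (2026) proved that it has regret $O(1/\sqrt n)$ against covered policies when the policy class is closed under geometric mixtures, and they left open whether closure can be removed. We settle this question and determine the optimal rate in their setting. Consider $n$ prompts, $m$ rollouts per prompt, KL coefficient $\beta$, rewards of unit scale, and a class of log covering number $L$. For an arbitrary bounded, realizable class, an aggregated form of AsymRE has regret of order
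\[
\min\Big\{\sqrt{\tfrac Ln},\ \tfrac{L}{\beta n}\Big\}+\min\Big\{\sqrt{\tfrac{C_2L}{nm}},\ \tfrac{C_\infty L}{nm}\Big\}
\]
against any comparator whose density ratio has second moment $C_2$ and supremum $C_\infty$. Both terms have matching lower bounds. Under closure, AsymRE itself attains this bound. Without closure, AsymRE still learns the optimal policy at rate $1/n$ under single-policy coverage. It then pays a factor $1/\beta$, which is unavoidable for AsymRE and which clipping removes. Finally, competing with all covered policies requires leaving the policy class and, in the worst case, exponentially many next-token queries.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) for large language models (LLMs) often trains on responses that the current model did not generate. The data consist of prompts, each with a group of rollouts from a behavior policy $\mu$. Because $\mu$ covers only part of the response space, one wants a \emph{single-policy} guarantee: the learner should do as well as any policy that the data cover.

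\citet{cao2026} obtained such a guarantee for a KL-regularized form of asymmetric REINFORCE (AsymRE; \citealp{arnal2025}), which lowers the group-mean baseline by a constant $\delta$. Their Theorem~5 takes $\delta\asymp1/\sqrt n$ and shows that, with probability $1-\zeta$,
\begin{equation}\label{eq:old}
J_\beta(\pi)-J_\beta(\hat\pi)\lesssim\Big(\sum_{h=1}^H\chi^2(d_h^\pi\|d_h^\mu)+(H+B)^2\log\frac{N(\Pi,1/n)}{\zeta}\Big)\frac1{\sqrt n}.
\end{equation}
The proof uses a minimax theorem, and so needs the class $\Pi$ to be closed under geometric mixtures of trajectory distributions. Token-level parameterizations need not have this property, and its removal is posed there as an open problem. The bound also does not improve with the number of rollouts. \textbf{What does a shifted baseline achieve for an arbitrary policy class, and what is the best rate that any method can achieve?}

Earlier work gives partial answers. The analogous objective for preference data can fail without convexity \citep{huang2024}. Rates of order $1/n$ are known against the regularized optimum, for general classes under a coverage coefficient that takes a pointwise supremum over the class \citep{zhao2025}. For grouped data, the regression bound of \citet{lee2026} leads to regret of order $\sqrt{C_2L/n}$ even when rewards are exact. Appendix~\ref{app:related} gives a fuller comparison.

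\paragraph{Contributions}
We work in the setting of \citet{cao2026} and prove three kinds of results.

\textit{(1) A faster rate against every covered policy, without closure.} An aggregated form of AsymRE satisfies a bound that implies \eqref{eq:old}, with no closure assumption (Theorem~\ref{thm:main}). For comparators with bounded density ratio the rate is $1/n$, and the coverage coefficient is divided by the total number of rollouts $nm$. Under closure, AsymRE satisfies the same bound.

\textit{(2) A guarantee for unmodified AsymRE on any class.} When the comparator is the optimal policy $\pi^*$, closure can be dropped at the price of a factor $(H+B)/\beta$. A clipped variant stays inside $\Pi$, avoids this factor, and is minimax optimal (Theorem~\ref{thm:proper}).

\textit{(3) Lower bounds.} The rates of the aggregated and clipped methods are optimal up to constants (Theorem~\ref{thm:lower}). The factor $1/\beta$ is necessary for AsymRE, so \eqref{eq:old} becomes false if closure is simply deleted (Proposition~\ref{prop:beta}). No learner that stays in $\Pi$, or that makes polynomially many next-token queries, competes with all covered policies (Proposition~\ref{prop:query}).

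All upper bounds come from one property of the within-group variance (Proposition~\ref{prop:transfer}). Table~\ref{tab:map} serves as a guide to them.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lllll}
\toprule
Method & Closure & Comparator & Regret & Result\\
\midrule
AsymRE & needed & any & $(C_{\rm step}+G^2L)/\sqrt n$ & \citet{cao2026}\\
Aggregated & not needed & any & $\min\{G\sqrt{L/n},\frac{G^2L}{\beta n}\}+\frac{GC_\infty L}{nm}$ & Thm.~\ref{thm:main}(a)\\
AsymRE & needed & any & same as the row above & Thm.~\ref{thm:main}(b)\\
AsymRE & not needed & $\pi^*$ & $\frac{GL}n+\frac{G^2C_\infty L}{\beta nm}$ & Thm.~\ref{thm:proper}(a)\\
Clipped & not needed & $\pi^*$ & $\frac{GL}n+\frac{GC_\infty L}{nm}$ & Thm.~\ref{thm:proper}(b)\\
\bottomrule
\end{tabular}
\caption{Guarantees up to constants, with $G=2(H+B)$. The new rows use a shift $0<\delta\le\beta/(nm)$. The theorems also cover $\chi^2$ coverage.}
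\label{tab:map}
\end{table}

\section{Preliminaries}

We first describe the model and the AsymRE objective, and then the coverage conditions.

\subsection{KL-Regularized RL with Grouped Data}

\paragraph{Model}
The MDP has horizon $H$, finitely many actions, deterministic transitions, and rewards $r_h^*(s,a)\in[0,1]$ that are observed exactly. The initial state, or prompt, is $x\sim\rho$. A policy $\pi$ induces a trajectory law $\PP^\pi(\cdot|x)$ and state-action occupancies $d_h^\pi$. The total reward is $R^*(\tau)\in[0,H]$. The MDP is \emph{autoregressive} if the state records the prompt and all past actions.

All policies are supported on a reference policy $\piref$, and $\tau$ always ranges over the support of $\PP^{\piref}$. We write $\KL_x(\pi\|\nu)$ for $\KL(\PP^\pi(\cdot|x)\|\PP^\nu(\cdot|x))$. For $0<\beta\le1$, the objective is
\[
J_\beta(\pi):=\E_\pi[R^*]-\beta\,\E_{x\sim\rho}\KL_x(\pi\|\piref).
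\]
It depends only on the trajectory law, so it is also defined for mixtures of policies. Its maximizer satisfies $\PP^{\pi^*}\propto\PP^{\piref}e^{R^*/\beta}$, and therefore
\begin{equation}\label{eq:gap}
J_\beta(\pi^*)-J_\beta(\pi)=\beta\,\E\,\KL_x(\pi\|\pi^*).
\end{equation}

\paragraph{Data}
The dataset $D$ has $n\ge2$ independent groups. Group $i$ consists of $x_i\sim\rho$ and $m\ge2$ independent rollouts $\tau^{ij}\sim\PP^\mu(\cdot|x_i)$. The learner knows neither $\rho$ nor $\mu$. We write $\Eh$ for the average over groups. For a function $f$ of the trajectory and a group $(x,\tau^1,\dots,\tau^m)$, the sample mean and unbiased sample variance are
\[
\bar f:=\frac1m\sum_jf(\tau^j),\qquad \hat v(f):=\frac1{2m(m-1)}\sum_{j}\sum_{k\ne j}\big(f(\tau^j)-f(\tau^k)\big)^2.
\]
We call $f$ \emph{additive} if $f(\tau)=\sum_hf_h(s_h,a_h)$.

\subsection{The AsymRE Objective}

For $\nu\in\Pi$, let $R_\nu:=\beta\log(\PP^\nu/\PP^{\piref})$. The following assumption holds throughout.

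\begin{assumption}\label{as:basic}
$\pi^*\in\Pi$, and $|R_\nu|\le B$ for every $\nu\in\Pi$.
\end{assumption}

Bound \eqref{eq:old} also requires the next assumption. We use it only in Theorem~\ref{thm:main}(b).

\begin{assumption}[Closure]\label{as:closure}
For all $\nu_1,\nu_2\in\Pi$ and $t\in[0,1]$, some $\nu\in\Pi$ has $\PP^\nu(\cdot|x)\propto\PP^{\nu_1}(\cdot|x)^{1-t}\,\PP^{\nu_2}(\cdot|x)^t$ for every $x$.
\end{assumption}

\citet{cao2026} show that the AsymRE update with shift $\delta>0$ is proportional to the gradient of
\[
\mathcal L_D(\nu):=-\frac\beta{nm}\sum_{i,j}\log\PP^\nu(\tau^{ij}|x_i)+\eta\,\mathcal E_D(\nu),\qquad
\mathcal E_D(\nu):=\Eh\,\hat v(R^*-R_\nu),\qquad \eta:=\frac{m-1}{2m\delta}.
\]
The first term is a supervised fine-tuning (SFT) loss and the second is a variance loss. Note that $1/\eta\le4\delta$. As in their work, the AsymRE policy is any $\hat\pi\in\argmin_\Pi\mathcal L_D$, and minimizers are assumed to exist.

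Put $G:=2(H+B)$ and $g_\nu:=\beta\log(\PP^\nu/\PP^{\pi^*})=R_\nu-R_{\pi^*}$. This function is additive. Since $|R_{\pi^*}|\le H$, it satisfies $|g_\nu|\le G/2$. Since $R^*-R_{\pi^*}$ depends only on the prompt,
\begin{equation}\label{eq:loss}
\mathcal E_D(\nu)=\Eh\,\hat v(g_\nu),\qquad \mathcal L_D(\nu)-\mathcal L_D(\pi^*)=-\Eh\,\bar g_\nu+\eta\,\mathcal E_D(\nu).
\end{equation}

\subsection{Coverage}

Let $\mathcal N\subseteq\Pi$ be a smallest $\alpha$-cover of $\Pi$ in the metric $\mathrm{dist}(\nu,\nu'):=\sup|\log(\PP^\nu/\PP^{\nu'})|$, with $\alpha:=1/(nm)$. Let $N=N(\Pi,\alpha)$ be its size, and put $L:=\log(4N/\zeta)$. Every policy that we output has regret at most $G$, so we assume $L\le n$.

For a comparator $\pi$ with trajectory density ratio $W:=\PP^\pi/\PP^\mu$, define
\[
C_\infty(\pi):=\sup W,\qquad C_2(\pi):=\E_\mu[W^2],\qquad C_{\rm step}(\pi):=1+\sum_h\chi^2(d_h^\pi\|d_h^\mu).
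\]
Each is infinite if the relevant density does not exist. The third is the coefficient in \eqref{eq:old}, and in the autoregressive case $C_2\le C_{\rm step}$. To treat the three together, we call $(\kappa,\varepsilon)$ a \emph{coverage pair} for $\pi$ if it is one of
\begin{align*}
\text{(P1)}\quad&\kappa=C_\infty(\pi),&&\varepsilon=\kappa L/(nm);\\
\text{(P2)}\quad&\kappa=C_2(\pi),&&\varepsilon=\sqrt{\kappa L/(nm)}+L/n;\\
\text{(P3)}\quad&\kappa=C_{\rm step}(\pi),&&\varepsilon=\sqrt{\kappa L/n}.
\end{align*}
For (P3) we also allow the coarser radius $\alpha=1/n$ used in \eqref{eq:old}. In every case,
\begin{equation}\label{eq:pair}
\alpha\le\sqrt\kappa\,\alpha\le\varepsilon,\qquad\text{and}\qquad\kappa\le nm\,\varepsilon\ \text{ if }\varepsilon\le1.
\end{equation}
The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

\section{The Variance Loss as an Implicit Importance Weight}

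A group mean $\bar f$ estimates an expectation under $\mu$, whereas regret involves expectations under the comparator $\pi$. The discrepancy on one group is
\[
Z_f:=\big|\bar f-\E_\pi[f|x]\big|.
\]
The next result shows that the sample variance pays for this discrepancy.

\begin{proposition}\label{prop:transfer}
Fix $\eta>0$ and a comparator $\pi$ with coverage pair $(\kappa,\varepsilon)$. Let $\mathcal F$ be a class of functions with $|f|\le\Gamma/2$, which $N$ of its members cover to within $\Gamma\alpha$ in supremum norm. In case \textnormal{(P3)}, assume that the functions are additive. Then, for an absolute constant $c$, with probability at least $1-\zeta/2$,
\[
\Eh\,Z_f\le\eta\,\Eh\,\hat v(f)+c\,(\Gamma\varepsilon+\kappa/\eta)\qquad\text{for all }f\in\mathcal F.
\]
The same holds when $\Eh$ averages over the first $\lfloor n/2\rfloor$ groups.
\end{proposition}

\begin{proof}[Proof sketch]
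Fix one rollout $\tau^j$ and put $y=f-f(\tau^j)$. Then $|f(\tau^j)-\E_\pi[f|x]|\le\E_\mu[W|y|\mid x]$. Each of the other $m-1$ rollouts contributes a penalty proportional to $\eta y^2$, and $\eta y^2/4\ge W|y|-W^2/\eta$. So the penalty dominates an importance-weighted estimate of the discrepancy, built from $m-1$ independent samples. The algorithm never computes $W$. See Appendix~\ref{app:transfer}.
\end{proof}

\begin{remark}
The usual argument first bounds the population variance and then changes measure. It cannot gain from $m$, because unseen prompts alone can make that variance of order $\Gamma^2L/n$. Proposition~\ref{prop:transfer} changes measure within each prompt, before averaging.
\end{remark}

\section{Competing with Every Covered Policy}\label{sec:main}

As $\delta\to0$, AsymRE first minimizes the variance loss and then uses the SFT loss to break ties. \emph{Aggregated AsymRE} performs the same two steps, but carries out the second over geometric mixtures. For a finitely supported distribution $w$ on $\Pi$, define
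\[
\PP^{\pi_w}(\tau|x)\propto\prod_\nu\PP^\nu(\tau|x)^{w(\nu)}.
\]
The step size and the associated rate are
\[
\lambda:=\max\Big\{\frac1G\sqrt{\frac Ln},\ \frac\beta{G^2}\Big\},\qquad
\Phi:=\frac L{\lambda n}=\min\Big\{G\sqrt{\frac Ln},\ \frac{G^2L}{\beta n}\Big\}.
\]
Let $D_1$ consist of the first $n_1:=\lfloor n/2\rfloor$ groups.
\begin{enumerate}
\item Keep $\mathcal V:=\{\nu\in\mathcal N:\mathcal E_{D_1}(\nu)\le2\alpha^2\}$, and let $w_{n_1+1}$ be uniform on $\mathcal V$.
\item For $i=n_1+1,\dots,n$, set
\[
w_{i+1}(\nu)\propto w_i(\nu)\exp\Big(-\lambda\Big[\E_{\pi_{w_i}}[R_\nu|x_i]-\frac1m\sum_jR_\nu(\tau^{ij})\Big]\Big).
\]
\item Output the policy $\bar\pi$ that draws $i$ uniformly from $\{n_1+1,\dots,n\}$ in each episode and follows $\pi_{w_i}$.
\end{enumerate}
The bracket in step~2 is the derivative in $w(\nu)$ of the SFT loss of $\pi_w$ on group $i$. This step is a KL-regularized version of the apprenticeship learning updates of \citet{syed2007} and \citet{joshi2025}.

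\begin{theorem}\label{thm:main}
Let $\pi$ be any comparator with coverage pair $(\kappa,\varepsilon)$. Each of the following holds with probability at least $1-\zeta$.
\begin{enumerate}
\item[(a)] For any class satisfying Assumption~\ref{as:basic}, aggregated AsymRE satisfies
\[
J_\beta(\pi)-J_\beta(\bar\pi)\lesssim\Phi+G\varepsilon.
\]
\item[(b)] If Assumption~\ref{as:closure} also holds, then AsymRE with any shift $\delta>0$ satisfies
\[
J_\beta(\pi)-J_\beta(\hat\pi)\lesssim\Phi+G\varepsilon+\kappa\delta.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The regret of $\pi_w$ equals the $w$-average of $\E_{\pi_w}g_\nu-\E_\pi g_\nu$, minus $\beta\,\E\,\KL_x(\pi\|\pi_w)$. Proposition~\ref{prop:transfer} compares $\E_\pi g_\nu$ with the group means. The group means are compared with $\E_{\pi_w}g_\nu$ by exponential weights in (a), and by first-order optimality in (b). By Pinsker's inequality, the negative KL term absorbs the variance across prompts. This gives a fast rate even for suboptimal comparators. See Appendix~\ref{app:main}.
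\end{proof}

\begin{remark}
Both parts imply \eqref{eq:old}. To see this, take (P3) and $\delta\le1/\sqrt n$, and use $2G\sqrt{\kappa L}\le\kappa+G^2L$. The bound on the comparator's KL divergence assumed by \citet{cao2026} is not needed. Taking (P1) or (P2), and using $GL/n\le\Phi$, gives the rate in the abstract.
\end{remark}

\begin{remark}
No tuning to the coverage is required. By \eqref{eq:pair}, the term $\kappa\delta$ can be dropped for every $0<\delta\le1/(nm)$. The complexity term in (a) is that of $\Pi$ itself. Replacing a class of $N$ policies by its geometric hull and applying \eqref{eq:old} could instead cost $N$ in place of $\log N$.
\end{remark}

\section{Competing with the Optimal Policy inside the Class}

Sampling from a geometric mixture can be expensive. We now show that mixtures are unnecessary when the comparator is $\pi^*$.

Besides AsymRE, we consider a variant that limits the influence of each rollout. Let $\clip$ denote projection onto $[-2\beta,2\beta]$, and define
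\[
S(\nu,\nu'):=\frac1{nm}\sum_{i,j}\clip\Big(\beta\log\frac{\PP^{\nu'}(\tau^{ij}|x_i)}{\PP^{\nu}(\tau^{ij}|x_i)}\Big)+\eta\,\mathcal E_D(\nu)-\eta\,\mathcal E_D(\nu').
\]
\emph{Clipped AsymRE} returns $\tilde\pi\in\argmin_{\nu\in\Pi}\sup_{\nu'\in\Pi}S(\nu,\nu')$. Without clipping, $S(\nu,\nu')=\mathcal L_D(\nu)-\mathcal L_D(\nu')$, and this is ordinary AsymRE. The use of bounded likelihood ratios follows robust testing and $\rho$-estimation \citep{huber1965,baraud2017}.

\begin{theorem}\label{thm:proper}
Let $\Pi$ be any class satisfying Assumption~\ref{as:basic}, let $\delta>0$, and let $(\kappa,\varepsilon)$ be a coverage pair for $\pi^*$. Each of the following holds with probability at least $1-\zeta$.
\begin{enumerate}
\item[(a)] AsymRE satisfies
\[
J_\beta(\pi^*)-J_\beta(\hat\pi)\lesssim\frac{GL}n+\frac G\beta\,(G\varepsilon+\kappa\delta).
\]
\item[(b)] In cases \textnormal{(P1)} and \textnormal{(P2)}, clipped AsymRE satisfies
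\[
J_\beta(\pi^*)-J_\beta(\tilde\pi)\lesssim\frac{GL}n+G\varepsilon+\frac{G\kappa\delta}\beta.
\]
The last term can be dropped when $\delta\le\beta/(nm)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
By Proposition~\ref{prop:transfer}, the variance loss lets us replace the log-likelihood ratio on the data by its expectation under $\pi^*$. The SFT term therefore acts like maximum likelihood on samples from $\pi^*$, although the samples come from $\mu$. Maximum likelihood needs no convexity and controls the Hellinger distance. Bounded log-ratios then convert this distance into regret. See Appendix~\ref{app:proper}.
\end{proof}

\begin{remark}
With (P1), part (a) is of order $GL/n$ once $m\ge GC_\infty(\pi^*)/\beta$ and $\delta\le1/(nm)$. Large groups therefore remove the cost of both coverage and non-convexity for unmodified AsymRE.
\end{remark}

\section{Lower Bounds}

All instances in this section are autoregressive and satisfy Assumption~\ref{as:basic} with $B=H$, so $G=4H$. Learners may be randomized.

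\begin{theorem}\label{thm:lower}
Let $\beta\le H/12$, $C\ge4$ and $d\in\{1,2,\dots\}$. For every learner, with output $\pi'$ not necessarily in $\Pi$, each of the following holds on some instance with $|\Pi|\le2^d$.
\begin{enumerate}
\item[(a)] $C_\infty(\pi^*)\le C$ and $\E[J_\beta(\pi^*)-J_\beta(\pi')]\gtrsim H\min\{1,\frac dn+\frac{Cd}{nm}\}$.
\item[(b)] $C_2(\pi^*)\le C$ and $\E[J_\beta(\pi^*)-J_\beta(\pi')]\gtrsim H\min\{1,\frac dn+\sqrt{\frac{Cd}{nm}}\}$.
\item[(c)] Provided $\max\{47,2\log_2n\}\le d\le n$, we have $\E[J_\beta(\mu)-J_\beta(\pi')]\gtrsim\min\{H\sqrt{\frac dn},\frac{H^2d}{\beta n}\}$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) match Theorem~\ref{thm:proper}(b), after integrating its tail bound. The comparator $\mu$ in (c) has $C_\infty=C_2=1$. Hence, for $d$ in the range of (c), the three parts together match Theorem~\ref{thm:main}(a) with $\zeta=2^{-d}$, in cases (P1) and (P2). In particular, for small $\beta$ it is harder to compete with all covered policies than with a covered $\pi^*$.

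The next result shows that the factor $1/\beta$ in Theorem~\ref{thm:proper}(a) is a property of the algorithm.

\begin{proposition}\label{prop:beta}
Let $m\le C\le nm$ and $\beta\le H/\log(4nm)$. There is an instance with $|\Pi|=2$ and $C_\infty(\pi^*)\le C$ on which, with probability at least $1/272$, AsymRE satisfies
\[
J_\beta(\pi^*)-J_\beta(\hat\pi)\gtrsim H\min\Big\{1,\frac{HC}{\beta nm}\Big\}\qquad\text{for every }\delta>0.
\]
\end{proposition}

For $H=1$, $C=m=2$ and $\beta=1/n$, this regret stays constant as $n$ grows, while the right side of \eqref{eq:old} tends to zero. Thus \eqref{eq:old} is false for AsymRE without Assumption~\ref{as:closure}.

Finally, the cost of aggregation cannot be avoided in general. A \emph{next-token query} names a member of $\Pi$ and a state, and returns that member's action distribution at that state.

\begin{proposition}\label{prop:query}
Let $H$ be even, $\beta\le1/20$, and let $Q\ge0$ be an integer with $Q+1\le2^{H/2}/10$. Consider a learner of either of the following kinds:
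\begin{enumerate}
\item[(i)] it outputs a member of $\Pi$;
\item[(ii)] it accesses $\Pi$ only by next-token queries, at most $Q$ during training and at most $Q$ when generating a response.
\end{enumerate}
For all $n$ and $m$, there is an instance with $|\Pi|=2$ on which its output $\pi'$ has $\E[J_\beta(\mu)-J_\beta(\pi')]\ge H/20$.
\end{proposition}

The proofs are in Appendix~\ref{app:lower}.

\section{Conclusion}

Closure under geometric mixtures is not needed for single-policy guarantees. Aggregation removes it for all comparators at the optimal rate. For the comparator $\pi^*$, AsymRE needs no modification, and clipping makes it optimal. In both cases the price of coverage is divided by the total number of rollouts. Like \citet{cao2026}, we rely on exact rewards, deterministic transitions and exact minimization. Our results do not address whether very small shifts remain effective under reward noise or optimization error.

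\begin{thebibliography}{99}\small
\bibitem[Arnal et~al.(2025)]{arnal2025} C.~Arnal, G.~Narozniak, V.~Cabannes, Y.~Tang, J.~Kempe, R.~Munos. Asymmetric REINFORCE for off-policy reinforcement learning: Balancing positive and negative rewards. 2025.
\bibitem[Baraud et~al.(2017)]{baraud2017} Y.~Baraud, L.~Birg\'e, M.~Sart. A new method for estimation and model selection: $\rho$-estimation. \emph{Invent. Math.}, 2017.
\bibitem[Birg\'e and Massart(1998)]{birge1998} L.~Birg\'e, P.~Massart. Minimum contrast estimators on sieves: Exponential bounds and rates of convergence. \emph{Bernoulli}, 1998.
\bibitem[Cao et~al.(2026)]{cao2026} H.~Cao, Y.~Yuan, T.~Xie. Anatomy of off-policy policy gradient: Importance sampling, KL regularization, and baselines. arXiv:2610.25725.
\bibitem[Cesa-Bianchi et~al.(2004)]{cesa2004} N.~Cesa-Bianchi, A.~Conconi, C.~Gentile. On the generalization ability of on-line learning algorithms. \emph{IEEE Trans. Inf. Theory}, 2004.
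\bibitem[Ehrenfeucht et~al.(1989)]{ehkv1989} A.~Ehrenfeucht, D.~Haussler, M.~Kearns, L.~Valiant. A general lower bound on the number of examples needed for learning. \emph{Inf. Comput.}, 1989.
\bibitem[Hao et~al.(2026)]{hao2026} Y.~Hao, G.~Jiang, S.~Qiu. Fast rates for offline Q-learning with KL regularization. arXiv:2610.18839.
\bibitem[Hoeffding(1963)]{hoeffding1963} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{JASA}, 1963.
\bibitem[Huang et~al.(2024)]{huang2024} A.~Huang, W.~Zhan, T.~Xie, J.~D.~Lee, W.~Sun, A.~Krishnamurthy, D.~J.~Foster. Correcting the mythos of KL-regularization. arXiv:2407.13399.
\bibitem[Huber(1965)]{huber1965} P.~J.~Huber. A robust version of the probability ratio test. \emph{Ann. Math. Statist.}, 1965.
\bibitem[Ji et~al.(2026)]{ji2026} K.~Ji, Q.~Di, H.~Zhao, Q.~Zhao, Q.~Gu. On the optimal sample complexity of offline multi-armed bandits with KL regularization. arXiv:2605.02141.
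\bibitem[Joshi et~al.(2025)]{joshi2025} N.~Joshi, G.~Li, S.~Bhandari, S.~P.~Kasiviswanathan, C.~Ma, N.~Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464.
\bibitem[Lee et~al.(2026)]{lee2026} J.~Lee, M.~Ha, S.~Kim, Y.~Kim, E.~J.~Lee, S.~Shin, K.-S.~Jun. Pointwise or pairwise: When do pairwise losses help reward learning, provably? arXiv:2609.37209.
\bibitem[Liu(2026)]{liu2026} A.~Liu. Offline KL-regularized reinforcement learning with stochastic transitions. arXiv:2611.17603.
\bibitem[Liu et~al.(2024)]{liu2024} Z.~Liu, M.~Lu, S.~Zhang, B.~Liu, H.~Guo, Y.~Yang, J.~Blanchet, Z.~Wang. Provably mitigating overoptimization in RLHF: Your SFT loss is implicitly an adversarial regularizer. \emph{NeurIPS}, 2024.
\bibitem[Sakhi et~al.(2026)]{sakhi2026} O.~Sakhi, A.~Arzhantsev, I.~Aouali, F.~Vasile. Off-policy learning to reason works because it is more pessimistic than you think. arXiv:2605.28150.
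\bibitem[Syed and Schapire(2007)]{syed2007} U.~Syed, R.~E.~Schapire. A game-theoretic approach to apprenticeship learning. \emph{NeurIPS}, 2007.
\bibitem[Xie et~al.(2021)]{xie2021} T.~Xie, C.-A.~Cheng, N.~Jiang, P.~Mineiro, A.~Agarwal. Bellman-consistent pessimism for offline reinforcement learning. arXiv:2106.06926.
\bibitem[Xie et~al.(2024)]{xie2024} T.~Xie, D.~J.~Foster, A.~Krishnamurthy, C.~Rosset, A.~Awadallah, A.~Rakhlin. Exploratory preference optimization. 2024.
\bibitem[Yuan et~al.(2025)]{yuan2025} Y.~Yuan, F.~Chen, Z.~Jia, A.~Rakhlin, T.~Xie. Trajectory Bellman residual minimization: A simple value-based method for LLM reasoning. 2025.
\bibitem[Zhang and Zhang(2026)]{zhang2026} X.~Zhang, T.~Zhang. Gibbs-gap policy optimization for off-policy RL with verifiable rewards. arXiv:2610.20814.
\bibitem[Zhao et~al.(2025)]{zhao2025} Q.~Zhao, K.~Ji, H.~Zhao, T.~Zhang, Q.~Gu. Towards a sharp analysis of offline policy learning for $f$-divergence-regularized contextual bandits. arXiv:2502.06051.
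\end{thebibliography}

\appendix
\numberwithin{theorem}{section}

\section{Notation}

\begin{center}\small
\begin{tabular}{lll}
\toprule
Symbol & Meaning & Defined in\\
\midrule
$\bar f$, $\hat v(f)$, $\Eh$ & group mean, group variance, average over groups & Sec.~2.1\\
$g_\nu$, $G$ & $\beta\log(\PP^\nu/\PP^{\pi^*})$ and a bound on the width of its range & Sec.~2.2\\
$\mathcal N$, $\alpha$, $L$ & cover, its radius, and $\log(4|\mathcal N|/\zeta)$ & Sec.~2.3\\
$W$, $(\kappa,\varepsilon)$ & density ratio and coverage pair of the comparator & Sec.~2.3\\
$Z_f$ & $|\bar f-\E_\pi[f|x]|$ & Sec.~3\\
$\lambda$, $\Phi$ & step size and $L/(\lambda n)$ & Sec.~4\\
$\hat\pi$, $\bar\pi$, $\tilde\pi$ & ordinary, aggregated and clipped AsymRE & Secs.~2.2, 4, 5\\
\bottomrule
\end{tabular}
\end{center}

\section{Related Work}\label{app:related}

\paragraph{Likelihood Regularization as Pessimism}
\citet{liu2024} interpret the SFT loss as an adversarial regularizer for convex reward classes, and \citet{cao2026} carry this interpretation over to AsymRE. \citet{sakhi2026} also relate shifted baselines to pessimism. \citet{huang2024} show that direct preference optimization with an SFT term can fail without convexity. Their result concerns unregularized regret against a general covered comparator, so it is compatible with Theorem~\ref{thm:proper}. It is the closest precedent for Propositions~\ref{prop:beta} and~\ref{prop:query}. The first of these applies even when $\pi^*$ is covered, and the second applies to every learner that stays in $\Pi$. In the online setting, \citet{xie2024} analyze a likelihood bonus without convexity. Theorem~\ref{thm:proper}(a) shares their starting point of comparing the objective at the output with its value at $\pi^*$.

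\paragraph{Fast Rates with KL Regularization}
For contextual bandits with $\mu=\piref$, \citet{zhao2025} prove regret $\tilde O(D^2_{\pi^*}L/(\beta n))$ against $\pi^*$. Here $D^2_{\pi^*}$ is the expectation of a pointwise supremum over the reward class, and $C_\infty(\pi^*)$ alone does not bound it. Further results against $\pi^*$ cover multi-armed bandits \citep{ji2026} and MDPs \citep{hao2026,liu2026}. These papers treat random rewards or transitions, so our theorems do not subsume them. In the deterministic setting, we obtain fast rates for general classes from density ratios alone, with $\mu$ unknown and against every comparator.

\paragraph{Grouped Data}
\citet{lee2026} analyze a pairwise regression loss equal to twice the variance loss. In their finite-class bound the noise terms decay as $1/(nm)$, while a term of order $G^2L/n$ remains. A change of measure multiplies that term by the coverage coefficient, which Proposition~\ref{prop:transfer} avoids. \citet{zhang2026} find a related benefit of group size, a factor $\max\{1,K/(m-1)\}$ against best-of-$K$ comparators. Their bound requires coverage of the learned policy.

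\paragraph{Aggregation}
Step~1 of aggregated AsymRE forms a version space, as in \citet{xie2021}. Step~2 adapts \citet{syed2007} and \citet{joshi2025}, who compete with a demonstrator. Their rates are $\sqrt{L/n}$ in general and, in the latter work, $L/n$ for an optimal demonstrator. Step~3 is the online-to-batch conversion of \citet{cesa2004}. What we add is the guarantee against every covered comparator, its dependence on $m$, and the fast rate for suboptimal comparators.

\section{Technical Lemmas}

The first lemma collects standard Chernoff bounds. A union bound over $N$ uses of any one of them costs probability $Ne^{-L}=\zeta/4$.

\begin{lemma}\label{lem:chernoff}
Let $Y\in[0,b]$ and $X\in[-1/\lambda,1/\lambda]$ be fixed functions of a group. Each of the following holds with probability at least $1-e^{-L}$:
\[
\Eh Y\le2\E Y+\frac{bL}n,\qquad \E Y\le2\Eh Y+\frac{2bL}n,\qquad \E[X-\lambda X^2]\le\Eh X+\frac L{\lambda n}.
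\]
\end{lemma}
\begin{proof}
Apply Markov's inequality to the exponentials of $\sum_iY_i/b$, $-\sum_iY_i/b$ and $-\lambda\sum_iX_i$. Use, respectively, $e^y\le1+2y$ on $[0,1]$, $e^{-y}\le1-y/2$ on $[0,1]$, and $e^{-y}\le1-y+y^2$ on $[-1,1]$.
\end{proof}

The second is a variant of the change-of-measure lemma of \citet{yuan2025}, with the absolute value taken inside the average over prompts.

\begin{lemma}\label{lem:change}
Let $f$ be additive and put $v(f):=\E\,\mathrm{Var}_\mu(f|x)$. If $C_{\rm step}(\pi)<\infty$, then $\E Z_f\le2\sqrt{C_{\rm step}(\pi)\,v(f)}$.
\end{lemma}
\begin{proof}
Let $A_h$ be the unregularized advantage function of $\mu$ for the rewards $f_h$. Transitions are deterministic, so $f(\tau)-\E_\mu[f|x]=\sum_hA_h(s_h,a_h)$. Under $\mu$ the summands are martingale differences, and hence $v(f)=\sum_h\E_\mu A_h^2$.

Put $W_h:=d_h^\pi/d_h^\mu$. Since $\E_\mu[A_h|s_h]=0$,
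\[
\E_\pi\big|\E_\pi[A_h|s_h]\big|=\E_\mu\big|\E_\mu[W_hA_h|s_h]\big|\le\E_\mu\big|(W_h-1)A_h\big|\le\sqrt{\chi^2(d_h^\pi\|d_h^\mu)\,\E_\mu A_h^2}.
\]
Because $\pi$ is Markov, $\E\big|\E_\pi[f|x]-\E_\mu[f|x]\big|$ is at most the sum of the left sides over $h$. By Cauchy--Schwarz, this sum is at most $\sqrt{C_{\rm step}(\pi)v(f)}$. It remains to add $\E|\bar f-\E_\mu[f|x]|\le\sqrt{v(f)}$.
\end{proof}

\section{Proofs from Section 3}\label{app:transfer}

The main step is an exponential moment bound for one group. It uses the convexity device of \citet{hoeffding1963} for averages of dependent terms.

\begin{lemma}\label{lem:group}
Suppose that $W$ exists and $|f|\le\Gamma/2$. For $M,\eta'>0$, put
\[
\theta:=\frac{m-1}{2M\Gamma},\qquad b(x):=\min\Big\{\Gamma,\ \Gamma\,\E_\mu[(W-M)_+|x]+\frac{\E_\mu[W^2|x]}{\eta'}\Big\}.
\]
Then $\E\big[\exp\big(\theta(Z_f-\eta'\hat v(f))\big)\,\big|\,x\big]\le e^{\theta b(x)}$.
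\end{lemma}
\begin{proof}
Since $Z_f\le\Gamma$, only the second entry of the minimum needs proof. All expectations below are conditional on $x$. Define
\[
F_j:=\big|f(\tau^j)-\E_\pi f\big|-\frac{\eta'}{2(m-1)}\sum_{k\ne j}\big(f(\tau^k)-f(\tau^j)\big)^2.
\]
Then $Z_f-\eta'\hat v(f)\le\frac1m\sum_jF_j$. By convexity of the exponential and by symmetry, it suffices to bound $\E e^{\theta F_1}$.

Condition on $\tau^1$, and put $y:=f-f(\tau^1)$, $U:=\min\{W,M\}$ and $t:=1/(2M\Gamma)$. Since $|y|\le\Gamma$,
\begin{equation}\label{eq:anchor}
\big|f(\tau^1)-\E_\pi f\big|\le\E_\mu[U|y|]+\Gamma\,\E_\mu(W-M)_+.
\end{equation}
Pointwise, we have
\[
1-e^{-t\eta'y^2/2}\ \ge\ \min\Big\{\frac12,\frac{t\eta'y^2}4\Big\}\ \ge\ tU|y|-\frac{tU^2}{\eta'}.
\]
The first inequality is $1-e^{-z}\ge\frac12\min\{1,z\}$. The second uses $tU|y|\le1/2$ and $U|y|\le\eta'y^2/4+U^2/\eta'$. The other $m-1$ rollouts are independent, and $\theta=(m-1)t$. Therefore
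\begin{align*}
\E[e^{\theta F_1}|\tau^1]&=e^{\theta|f(\tau^1)-\E_\pi f|}\big(\E_\mu e^{-t\eta'y^2/2}\big)^{m-1}\\
&\le\exp\Big(\theta\Big(\big|f(\tau^1)-\E_\pi f\big|-\E_\mu[U|y|]+\frac{\E_\mu U^2}{\eta'}\Big)\Big).
\end{align*}
Now apply \eqref{eq:anchor} and $U\le W$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
Put $r:=\Gamma\alpha$. By \eqref{eq:pair}, $r\le\sqrt\kappa\,r\le\Gamma\varepsilon$. If $f'$ is a cover element within $r$ of $f$, then $\hat v(f-f')\le2r^2$, and so
\begin{equation}\label{eq:net}
Z_f\le Z_{f'}+2r,\qquad\hat v(f')\le2\hat v(f)+4r^2.
\end{equation}

\emph{Cases (P1) and (P2).} Take $\eta':=\min\{\eta/2,\sqrt\kappa/r\}$. Then $\eta'r^2\le\Gamma\varepsilon$ and $\kappa/\eta'\le2\kappa/\eta+\Gamma\varepsilon$. By Lemma~\ref{lem:group}, independence of the groups and Markov's inequality, with probability at least $1-\zeta/4$ every cover element satisfies
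\[
\Eh\big[Z_{f'}-\eta'\hat v(f')-b\big]\le\frac L{\theta n}\le\frac{4M\Gamma L}{nm}.
\]
By \eqref{eq:net}, every $f\in\mathcal F$ then satisfies
\[
\Eh Z_f\le\eta\,\Eh\hat v(f)+6\Gamma\varepsilon+\Eh b+\frac{4M\Gamma L}{nm}.
\]
In case (P1), take $M=\kappa$. Then $b\le\kappa/\eta'$, and the claim follows. In case (P2), take $M=\sqrt{\kappa nm/L}$. The inequality $(W-M)_+\le W^2/(4M)$ gives $\E b\le\Gamma\kappa/(4M)+\kappa/\eta'$. By Lemma~\ref{lem:chernoff}, $\Eh b\le2\E b+\Gamma L/n$ with probability at least $1-\zeta/4$. The claim follows because $\kappa/M=ML/(nm)=\sqrt{\kappa L/(nm)}$.

\emph{Case (P3).} We have $Z_{f'}\in[0,\Gamma]$, $\hat v(f')\in[0,\Gamma^2/2]$ and $\E\hat v(f')=v(f')$. By Lemma~\ref{lem:chernoff}, with probability at least $1-\zeta/2$ every cover element satisfies
\[
\Eh Z_{f'}\le2\E Z_{f'}+\Gamma L/n,\qquad v(f')\le2\Eh\hat v(f')+\Gamma^2L/n.
\]
Lemma~\ref{lem:change} and \eqref{eq:net} then give
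\[
\Eh Z_f\le2r+\frac{\Gamma L}n+4\sqrt{\kappa\Big(4\Eh\hat v(f)+8r^2+\frac{\Gamma^2L}n\Big)}.
\]
To finish, use $L\le n$ and $8\sqrt{\kappa z}\le\eta z+16\kappa/\eta$.

Using only the first $\lfloor n/2\rfloor\ge n/3$ groups multiplies each deviation term by at most $3$.
\end{proof}

\section{Proofs from Section 4}\label{app:main}

Since $L\le n$ and $\beta\le1\le G$, we have $\lambda G\le1$ and $GL/n\le\Phi$. Both parts of Theorem~\ref{thm:main} use the following lemma.

\begin{lemma}\label{lem:regret}
Let $w$ be a finitely supported distribution on $\Pi$. Draw $x\sim\rho$ and $\nu\sim w$ independently, and put $X:=\E_{\pi_w}[g_\nu|x]-\E_\pi[g_\nu|x]$. Then
\[
J_\beta(\pi)-J_\beta(\pi_w)\le\E[X-2\lambda X^2]+2\Phi.
\]
\end{lemma}
\begin{proof}
The function $\beta\log(\PP^{\pi_w}/\PP^{\pi^*})$ differs from $\sum_\nu w(\nu)g_\nu$ by a function of $x$. Hence \eqref{eq:gap} gives
\[
J_\beta(\pi)-J_\beta(\pi_w)=\E X-\beta K,\qquad K:=\E\,\KL_x(\pi\|\pi_w).
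\]
Also, $|X|$ is at most $G$ times the total variation distance between $\PP^\pi(\cdot|x)$ and $\PP^{\pi_w}(\cdot|x)$. By Pinsker's inequality, $\E X^2\le G^2\min\{1,K/2\}$. If $\lambda=\beta/G^2$, then $2\lambda\E X^2\le\beta K$. Otherwise $2\lambda\E X^2\le2\lambda G^2=2\Phi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

\emph{The version space.} Let $\nu^*\in\mathcal N$ be within $\alpha$ of $\pi^*$. Then $|g_{\nu^*}|\le\alpha$, so $\nu^*\in\mathcal V$. Apply Proposition~\ref{prop:transfer} on $D_1$ to the class $\{g_\nu\}$, with $\Gamma=G$ and $\eta=\sqrt\kappa/\alpha$. For $\nu\in\mathcal V$, the average of $Z_{g_\nu}$ over $D_1$ is at most $(2+c)\sqrt\kappa\,\alpha+cG\varepsilon\lesssim G\varepsilon$. Combining this with Lemma~\ref{lem:chernoff} over $\mathcal N$, with probability at least $1-3\zeta/4$,
\begin{equation}\label{eq:zmax}
z:=\max_{\nu\in\mathcal V}\E Z_{g_\nu}\lesssim G\varepsilon+GL/n.
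\end{equation}

\emph{The weights.} Condition on $D_1$ and put $n_2:=n-n_1\ge n/2$. Sums and products below run over $i>n_1$. Define
\[
\ell_i(\nu):=\E_{\pi_{w_i}}[g_\nu|x_i]-\frac1m\sum_jg_\nu(\tau^{ij}),\qquad Y_i:=\sum_\nu w_i(\nu)e^{-\lambda\ell_i(\nu)}.
\]
The bracket in step~2 differs from $\ell_i(\nu)$ by a term that does not depend on $\nu$. Thus $w_{i+1}(\nu)=w_i(\nu)e^{-\lambda\ell_i(\nu)}/Y_i$. Since $w_{n+1}(\nu^*)\le1$, $w_{n_1+1}(\nu^*)\ge1/N$ and $\ell_i(\nu^*)\le2\alpha$,
\[
\prod_iY_i\ge N^{-1}e^{-2\lambda n_2\alpha}.
\]
Let $\E_i$ denote expectation over group $i$ and an independent $\nu\sim w_i$, given the earlier groups. The product $\prod_i(Y_i/\E_iY_i)$ has mean one, so it is at most $4/\zeta$ with probability at least $1-\zeta/4$. On this event,
\[
\lambda\sum_i\E_i[\ell_i-\lambda\ell_i^2]\le\sum_i(1-\E_iY_i)\le-\sum_i\log\E_iY_i\le L+2\lambda n_2\alpha.
\]
The first inequality uses $\lambda|\ell_i|\le\lambda G\le1$.

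\emph{The regret.} Let $X_i$ be the variable of Lemma~\ref{lem:regret} for $w_i$ and $x_i$. On group $i$ we have $|\ell_i-X_i|=Z_{g_\nu}\le G$. Hence $\ell_i^2\le2X_i^2+2GZ_{g_\nu}$, and
\[
\ell_i-\lambda\ell_i^2\ge X_i-2\lambda X_i^2-3Z_{g_\nu}.
\]
By concavity of $J_\beta$ in the trajectory law and by Lemma~\ref{lem:regret},
\[
J_\beta(\pi)-J_\beta(\bar\pi)\le\frac1{n_2}\sum_i\big(J_\beta(\pi)-J_\beta(\pi_{w_i})\big)\le\frac L{\lambda n_2}+2\alpha+3z+2\Phi.
\]
The claim follows from \eqref{eq:pair} and \eqref{eq:zmax}. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}

Write $g:=g_{\hat\pi}$. By Assumption~\ref{as:closure}, for each $t\in[0,1]$ the class $\Pi$ contains the geometric mixture $\nu_t$ of $\hat\pi$ and $\pi^*$. It satisfies
\[
g_{\nu_t}=(1-t)g-\beta\log\E_{\hat\pi}[e^{-tg/\beta}|x].
\]
The function $t\mapsto\mathcal L_D(\nu_t)$ is minimized at $t=0$. By \eqref{eq:loss}, its right derivative there is
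\[
\Eh\big[\bar g-\E_{\hat\pi}[g|x]\big]-2\eta\,\mathcal E_D(\hat\pi)\ge0.
\]
For $\nu\in\Pi$, put $X_\nu(x):=\E_\nu[g_\nu|x]-\E_\pi[g_\nu|x]$. By the last display and Proposition~\ref{prop:transfer}, with probability at least $1-\zeta/2$,
\begin{equation}\label{eq:first}
\Eh X_{\hat\pi}\le\Eh Z_g-2\eta\,\mathcal E_D(\hat\pi)\le c\,(G\varepsilon+4\kappa\delta).
\end{equation}
Now apply Lemma~\ref{lem:regret} with point masses $w$, followed by the third bound of Lemma~\ref{lem:chernoff}. With probability at least $1-\zeta/4$,
\begin{equation}\label{eq:centers}
J_\beta(\pi)-J_\beta(\nu)\le\Eh X_\nu+3\Phi\qquad\text{for all }\nu\in\mathcal N.
\end{equation}
Choose $\nu\in\mathcal N$ within $\alpha$ of $\hat\pi$. Then $|g_\nu-g|\le\alpha$, and the two trajectory laws are within $\alpha$ in total variation at every prompt. It follows that $|X_\nu-X_{\hat\pi}|\le2G\alpha$ and, by \eqref{eq:gap}, that $|J_\beta(\nu)-J_\beta(\hat\pi)|\le2G\alpha$. Combining these bounds with \eqref{eq:first}, \eqref{eq:centers} and $\alpha\le\varepsilon$ proves the claim. \qed

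\section{Proofs from Section 5}\label{app:proper}

Let $\Delta_\nu(x):=\sum_\tau\big(\sqrt{\PP^\nu(\tau|x)}-\sqrt{\PP^{\pi^*}(\tau|x)}\big)^2\in[0,2]$ be the squared Hellinger distance. The second claim below is a standard comparison of KL and Hellinger distances \citep{birge1998}.

\begin{lemma}\label{lem:hellinger}
Let $\nu\in\Pi$, and let $f$ be $g_\nu$ or $\clip(g_\nu)$. Then $\E_{\pi^*}[f|x]\le-\beta\Delta_\nu(x)$. Moreover, $J_\beta(\pi^*)-J_\beta(\nu)\le2G\,\E\Delta_\nu$.
\end{lemma}
\begin{proof}
Both $y$ and $\clip(y)$ are at most $2\beta(e^{y/(2\beta)}-1)$, and $\E_{\pi^*}[e^{g_\nu/(2\beta)}|x]=1-\Delta_\nu(x)/2$. This proves the first claim.

For the second, put $u:=e^{g_\nu/(2\beta)}$ and $\phi(u):=2u^2\log u-u^2+1$. Then $\KL_x(\nu\|\pi^*)=\E_{\pi^*}[\phi(u)|x]$ and $\Delta_\nu(x)=\E_{\pi^*}[(u-1)^2|x]$. We have $\phi(1)=\phi'(1)=0$ and $\phi''(u)=4+4\log u$, and also $\log u\le G/(4\beta)$. Taylor's theorem gives $\beta\phi(u)\le(2\beta+G/2)(u-1)^2\le2G(u-1)^2$. Now use \eqref{eq:gap}.
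\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proper}]
For (a), take $f_\nu=g_\nu$ and $\Gamma=G$. For (b), take $f_\nu=\clip(g_\nu)$ and $\Gamma=4\beta$. Clipping is $1$-Lipschitz. So in both cases $\hat v(f_\nu)\le\hat v(g_\nu)$, and $\mathcal N$ induces a cover of radius $\beta\alpha\le\Gamma\alpha$. Put
\[
F(\nu):=\Eh\bar f_\nu-\eta\,\mathcal E_D(\nu),\qquad e_0:=c\,(\Gamma\varepsilon+4\kappa\delta).
\]
Apply Proposition~\ref{prop:transfer} with comparator $\pi^*$, and then Lemma~\ref{lem:hellinger}. With probability at least $1-\zeta/2$,
\begin{equation}\label{eq:F}
F(\nu)\le-\beta\,\Eh\Delta_\nu+e_0\qquad\text{for all }\nu\in\Pi.
\end{equation}
In (a), \eqref{eq:loss} gives $F(\hat\pi)\ge0$. In (b), $F(\nu)=S(\pi^*,\nu)$ and $S$ is antisymmetric, so
\[
-F(\tilde\pi)=S(\tilde\pi,\pi^*)\le\sup_\nu S(\tilde\pi,\nu)\le\sup_\nu S(\pi^*,\nu)\le e_0.
\]
In both cases, \eqref{eq:F} shows that the output $\nu$ has $\Eh\Delta_\nu\le2e_0/\beta$.

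If $\mathrm{dist}(\nu,\nu')\le\alpha$, then $1-\Delta_\nu/2$ and $1-\Delta_{\nu'}/2$ lie in $[0,1]$ and differ by a factor of at most $e^{\alpha/2}$. Hence $|\Delta_\nu-\Delta_{\nu'}|\le\alpha$. By Lemma~\ref{lem:chernoff} over $\mathcal N$, with probability at least $1-\zeta/4$,
\[
\E\Delta_\nu\le2\Eh\Delta_\nu+4L/n+3\alpha\qquad\text{for all }\nu\in\Pi.
\]
Since $\alpha\le L/n$, Lemma~\ref{lem:hellinger} bounds the regret by $2G(4e_0/\beta+7L/n)$. Substituting $\Gamma$ proves both bounds. The last sentence of (b) follows from \eqref{eq:pair}, the bound being trivial when $\varepsilon>1$.
\end{proof}

\section{Proofs from Section 6}\label{app:lower}

In Appendices~\ref{app:minimax} and~\ref{app:beta}, each episode has a single decision. The reference policy is uniform over a few actions at step $1$ and deterministic afterwards. A reward $R(x,a)\in[0,H]$ is paid in $H$ equal parts. Any unassigned prompt probability goes to a dummy prompt with one action and no reward. In all constructions, each member of $\Pi$ is the optimal policy for some reward with values in $[0,H]$, so $B=H$ is valid.

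\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:minimax}

\paragraph{Parts (a) and (b)}
We use a missing-mass argument in the style of \citet{ehkv1989}. There are $d$ prompts of probability $u/d$ each, with actions $\{0,+,-\}$. The behavior policy takes each of $+$ and $-$ with probability $q\le1/3$. For $\sigma\in\{+,-\}^d$, let $R_\sigma(x,a):=H\mathbf 1\{a=\sigma_x\}$, and let $\Pi$ consist of the corresponding optimal policies. Then
\[
C_2(\pi^*)\le C_\infty(\pi^*)\le1/q,\qquad C_2(\pi^*)\le1+u/q.
\]
Draw $\sigma$ uniformly, and suppose that
\begin{equation}\label{eq:missing}
\frac{nu}d\min\{1,2mq\}\le\frac12.
\end{equation}
Fix a prompt $x$. With probability at least $1/2$, no rollout at $x$ takes $+$ or $-$, and then $\sigma_x$ is uniform given the data. In that case the learner's expected value at $x$ is at most $H/2$, while the optimal value is at least $H-\beta\log3\ge3H/4$. Regret is nonnegative at every prompt, so the expected regret is at least $uH/8$.

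Condition \eqref{eq:missing} holds for each of the following choices:
\begin{enumerate}
\item $u=\min\{1,d/(2n)\}$ and $q=1/3$;
\item $u=\min\{1,Cd/(4nm)\}$ and $q=1/C$;
\item $u=\min\{1,\sqrt{(C-1)d/(4nm)}\}$ and $q=u/(C-1)$.
\end{enumerate}
Taking whichever of choices 1 and 2 has the larger $u$ proves (a). Doing the same with choices 1 and 3 proves (b).

\paragraph{Part (c)}
Put
\[
N:=2^d,\qquad\gamma:=\max\Big\{\frac{12\beta}H,\sqrt{\frac{\log N}{2n}}\Big\},\qquad u:=\frac{\log N}{2n\gamma^2}.
\]
Then $\gamma,u\le1$. Since $\log N\ge32$ and $N\ge n^2$, we also have $\gamma\ge4/\sqrt n\ge4N^{-1/4}$.

Fix an integer $K\ge8n^2/\gamma$. With probability $u$ the prompt $x=(z,j)$ is uniform on $\{\pm1\}^N\times[K]$, and the actions are $\pm1$. Draw $k\in[N]$ uniformly, and draw independent signs $\xi(x)$ with mean $\gamma$. Let $\mu$ play $z_k\xi(x)$, and set
\[
R^*(x,a):=\frac H2+\frac H4\big(z_ka-\xi(x)\big).
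\]
The optimal policy is $\pi_k(a|x)\propto e^{Hz_ka/(4\beta)}$, and $\Pi:=\{\pi_1,\dots,\pi_N\}$ depends on neither $k$ nor $\xi$. Every observed reward on these prompts equals $H/2$.

Let $f(x)\in[-1,1]$ be the mean action of the learner's output, and let $\langle\cdot,\cdot\rangle$ be the inner product under the uniform law on $\{\pm1\}^N\times[K]$. Dropping the learner's KL penalty gives
\begin{equation}\label{eq:imit}
\E[J_\beta(\mu)-J_\beta(\pi')]\ge u\Big(\frac H4\big(\gamma-\E\langle f,z_k\rangle\big)-\beta\log2\Big).
\end{equation}
Let $P_k$ be the law of one group when its sign $\xi$ is drawn afresh, and let $P_0$ be the law when the action of $\mu$ is a fair sign. Repeated non-dummy prompts occur with probability at most $n^2/K$. So, given $k$, the data are within $n^2/K$ of $P_k^{\otimes n}$ in total variation. Moreover,
\[
1+\chi^2(P_k^{\otimes n}\|P_0^{\otimes n})=(1+u\gamma^2)^n\le\sqrt N.
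\]
The coordinate functions $z_k$ are orthonormal, so $\sum_k\langle f,z_k\rangle^2\le1$. By Cauchy--Schwarz,
\[
\E\langle f,z_k\rangle\le\frac{2n^2}K+\frac1N\sum_k\sqrt{\sqrt N\,\E_{P_0^{\otimes n}}\langle f,z_k\rangle^2}\le\frac\gamma4+N^{-1/4}\le\frac\gamma2.
\]
Since $\beta\le H\gamma/12$, the right side of \eqref{eq:imit} is at least $uH\gamma/16$. Finally,
\[
u\gamma=\min\Big\{\frac{H\log N}{24\beta n},\sqrt{\frac{\log N}{2n}}\Big\}.
\]
Some fixed $(k,\xi)$ attains at least this average regret. \qed

\subsection{Proof of Proposition~\ref{prop:beta}}\label{app:beta}

Put $t:=C/m\in[1,n]$. Two prompts $y_1$ and $y_2$ have probabilities
\[
p:=\frac t{4n}\qquad\text{and}\qquad u:=\min\Big\{\frac12,\frac{Ht}{10^4\beta n}\Big\}.
\]
Both have actions $\{0,1\}$ and reward $Ha$. Thus $\pi^*$ takes action $0$ with probability $q:=1/(1+e^{H/\beta})\le1/(4nm)$. Let $\mu(1|y_1)=1/C$ and $\mu(\cdot|y_2)=\pi^*(\cdot|y_2)$, so that $C_\infty(\pi^*)\le C$.

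Let $\Pi=\{\pi^*,\nu\}$, where $\nu$ swaps the two probabilities of $\pi^*$ at $y_1$ and is uniform at $y_2$. Then $g_\nu(y_1,0)=H$ and $g_\nu(y_2,1)\ge-\beta$. The regret of $\nu$ is at least $u(H/2-\beta\log2)\ge uH/4$, which has the claimed order. It remains to show that AsymRE selects $\nu$.

Call a group \emph{revealing} if it contains $(y_1,1)$ or $(y_2,0)$. This has probability at most $pm/C+mq\le1/(2n)$. So with probability at least $1/2$ no group is revealing, and we condition on this event. The groups remain independent and identically distributed, and both policies have zero variance loss.

Let $k_1$ and $k_2$ count the groups at $y_1$ and $y_2$. They are binomial, with $\E k_1\ge np(1-1/C)^m\ge t/16$ and $\E k_2\le2nu$. The Paley--Zygmund and Markov inequalities give
\[
\Pr\Big(k_1>\frac t{32}\Big)\ge\frac14\cdot\frac{\E k_1}{\E k_1+1}\ge\frac1{68},\qquad\Pr(k_2\ge272nu)\le\frac1{136}.
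\]
So with overall probability at least $1/272$, equation \eqref{eq:loss} gives, for every $\delta$,
\[
n\big(\mathcal L_D(\pi^*)-\mathcal L_D(\nu)\big)\ge Hk_1-\beta k_2>\frac{Ht}{32}-272\beta nu>0.
\]
On this event $\hat\pi=\nu$. \qed

\subsection{Proof of Proposition~\ref{prop:query}}

Put $T:=H/2$. There are $K:=10(n+Q)$ equally likely prompts, each with an independent uniform secret $z(x)\in\{0,1\}^T$. The reference policy emits $T$ uniform bits, then a uniform action $a\in\{0,1,2\}$, and is deterministic afterwards. Rewards are paid in equal parts over the last $T$ steps.

For $k\in\{1,2\}$, define a reward as follows.
\begin{itemize}
\item After any prefix other than $z(x)$, action $k$ earns $T$ and the other actions earn $0$.
\item After $z(x)$, action $0$ earns $3T/4$, action $k$ earns $r_0$, and the remaining action earns $0$. Here $r_0\in[0,T]$ solves $e^{r_0/\beta}+e^{3T/(4\beta)}=e^{T/\beta}+1$.
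\end{itemize}
Let $\pi_k$ be the optimal policy for this reward, let $\Pi=\{\pi_1,\pi_2\}$, and draw the true $k$ uniformly. By the choice of $r_0$, all prefixes of length $T$ have the same soft value. Hence both policies emit uniform bits, and the answer to a query depends on the secrets only through whether the queried state is $(x,z(x))$.

Let $\mu$ emit $z(x)$ and then $0$. Its value is
\[
J_\beta(\mu)=\tfrac34T-\beta(T\log2+\log3)\ge0.66\,T.
\]
The data and the class are independent of $k$. Averaged over $k$, a response earns at most $3T/4$ if it begins with $z(x)$, and at most $T/2$ otherwise.

For a learner of kind (i), the response begins with $z(x)$ with probability $2^{-T}\le1/10$. For a learner of kind (ii), the test prompt appears in the data or in a training query with probability at most $(n+Q)/K=1/10$. Otherwise its secret is uniform given the training transcript. The $Q$ test queries and the response then hit the secret with probability at most $(Q+1)2^{-T}\le1/10$.

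In both cases, $\E J_\beta(\pi')\le T/2+\frac15\cdot\frac T4=0.55\,T$. The expected regret is therefore at least $0.11\,T\ge H/20$, and some fixed choice of $k$ and the secrets attains this. \qed

\end{document}
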